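# On the Exact Order of Hölder Calmness in Smooth Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best order of Hölder calmness of the argmin mapping for canonically perturbed convex programs with $C^\infty$ data and finitely many constraints. Minima may be non-isolated and multipliers non-unique. Under the Slater condition, either no Hölder order is valid, which cannot happen for analytic data, or there is a best order and it is the reciprocal of an integer. In the second case, the best growth order $N$ is 1 or even, and the best calmness order is $1/N$ or $1/(N-1)$. Both are obtained from the Taylor coefficients at one solution by linear algebra and linear programming. The same construction characterizes the local Hölder error bounds of finite $C^\infty$ convex inequality systems, with no constraint qualification. For rational polynomial data of fixed degree and a given rational solution, $N$ can be computed in polynomial time, whereas deciding between the two calmness orders is NP-hard.

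**Keywords.** Convex programs, non-isolated minima, Hölder calmness, growth conditions, error bounds, exact exponents.

**Mathematics Subject Classification.** 49J53, 90C31, 90C25.

## 1 Introduction

Given convex functions $h,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$, consider the canonically perturbed program

$$P(c,b):\quad h(x)+\langle c,x\rangle\to\min_x\quad\text{s.t.}\quad g_i(x)\le b_i,\ i=1,\dots,m,\tag{1.1}$$

where $(c,b)$ varies near $(0,0)$. Let $M(b)$ be its feasible set and $\Psi(c,b)$ its optimal set. We fix $\bar x\in S:=\Psi(0,0)$ and assume that *all data are $C^\infty$ near $\bar x$*. By the *Slater CQ* we mean that some $\tilde x\in M(0)$ satisfies $g_i(\tilde x)<0$ for every non-affine $g_i$. Linear equations are thus allowed.

For $0<q\le1$, a multifunction $\Phi$ is *$q$-order calm* at $(0,\bar x)\in\operatorname{gph}\Phi$ if there is $\varrho>0$ with

$$\operatorname{dist}(x,\Phi(0))\le\varrho\|t\|^q\quad\text{for all $t$ near $0$ and all $x\in\Phi(t)$ near $\bar x$.}$$

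For $\kappa\ge1$, the local growth condition at $\bar x$ requires some $\gamma>0$ with

$$GC(\kappa):\qquad h(x)\ge h(\bar x)+\gamma\operatorname{dist}^\kappa(x,S)\quad\text{for all $x\in M(0)$ near $\bar x$.}$$

Klatte and Kummer [12] proved, for a much more general model with a calm and Lipschitz lower semicontinuous feasible set mapping, that $GC(\kappa)$ implies $1/\kappa$-order calmness of $\Psi$. They also derived $q$-order calmness from an error bound for an associated inequality system; see [13] for convex semi-infinite programs. They point out that few verifiable criteria for $GC(\kappa)$ exist when $S$ is not a singleton. This leaves two questions for a given program: which growth orders hold, and what is the true order of calmness?

Characterizations are known for low orders. Linear error bounds for smooth convex systems are treated in [14, 8], and quadratic growth in [3, 4]. The conditions in [21] cover every $\kappa$ but are hard to check. Other work supplies exponents that are valid, though not necessarily best for the given instance. This includes analytic systems [15], convex quadratic systems [23], convex polynomial systems [5] and linear matrix inequalities [22]; see also the recent approach via residual functions in [25]. For a single ball constraint, the growth order 4 and the calmness order $1/3$ appear in [11] and [24]. The local shape of one smooth convex function of finite type was described by Schulz [20]. We know of no earlier determination of the exact orders for general smooth convex systems or programs.

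In this paper we answer both questions for (1.1) under the Slater CQ. From the Taylor coefficients at $\bar x$ we construct a decreasing sequence of polyhedral cones. It becomes constant at an index $N\in\{1,2,4,6,\dots\}$. A test on the vertices of the multiplier set then gives a positive integer $N_\Psi\in\{N-1,N\}$. With a geometric condition (F), which is automatic for analytic data, we prove

$$\begin{aligned}GC(\kappa)\text{ holds}&\iff\text{(F) holds and }\kappa\ge N,\\ \Psi\text{ is $q$-order calm}&\iff\text{(F) holds and }q\le1/N_\Psi.\end{aligned}$$

The best calmness orders that occur are therefore exactly $1,\frac12,\frac13,\dots$. In particular, calmness of some order above $\frac12$ implies proper calmness ($q=1$), and growth of some order below 4 implies quadratic growth.

The construction resembles the reduction procedures in [1, 6, 22], which find implicit equations one after another. The new feature is that each reduction is performed at the scale at which it takes effect. This allows us to match the upper estimates by explicit curves.

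Section 2 contains three auxiliary results. Section 3 treats inequality systems and the growth condition. Section 4 deals with the argmin mapping, including upper Hölder continuity, nonconvex perturbations and complexity.

## 2 Notation and Preliminaries

All norms are Euclidean, $B(x,\rho)$ is a closed ball, and $\operatorname{ri}D$ is the relative interior of $D$. We write $X\lesssim Y$ if $X\le CY$ with a constant $C$ independent of the variable points and parameters under consideration. A linear form that is nonpositive on a convex cone $D$, and not identically zero there, is negative on $\operatorname{ri}D$.

Hoffman's lemma [10] bounds the distance to a nonempty polyhedron by a multiple of the largest constraint violation, with a factor that depends only on the constraint matrix. For polyhedral cones it gives

$$\operatorname{dist}(x,D_1\cap\dots\cap D_l)\lesssim\operatorname{dist}(x,D_1)+\dots+\operatorname{dist}(x,D_l).\tag{2.1}$$

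The subspaces in the next lemma go back to [20], and the comparison with Taylor polynomials is in the spirit of [7]. We need a version that allows flat directions and is uniform along the zero set.

**Lemma 1.** *Let $r:\mathbb R^n\to[0,\infty)$ be convex and $C^\infty$ near $0$, with $r(0)=0$. Put*

$$E^j:=\{u\mid r(\tau u)=O(|\tau|^{j+1})\text{ as }\tau\to0\},\qquad j\ge1.$$

*(a) The sets $\mathbb R^n=E^1\supset E^2\supset\cdots$ are subspaces containing all zeros of $r$, and $E^j=E^{j-1}$ for odd $j\ge3$. For $j\ge2$,*

$$E^j=\{u\in E^{j-1}\mid D^jr(0)[u,w_2,\dots,w_j]=0\ \ \forall w_2,\dots,w_j\in E^{j-1}\}.\tag{2.2}$$

*(b) Let $2\le j\le J$. For $x,y$ near $0$ with $r(y)=0$,*

$$\operatorname{dist}^j(x,E^j)\lesssim r(x)+\|x-y\|^{J+1}.$$

*Proof.* The inequality $2r(\tau(u+v))\le r(2\tau u)+r(2\tau v)$ shows that $E^j$ is a subspace. If $r(y)=0$, then $r$ vanishes on $[0,y]$, so $y\in E^j$ for all $j$. The first nonzero Taylor term of the nonnegative function $\tau\mapsto r(\tau u)$ has even degree. This gives (a), apart from (2.2).

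Let $y$ be a zero of $r$ near $0$, and write $p_l(y,w):=D^lr(y)[w,\dots,w]/l!$. For $w\in E^j$ and $0\le\theta<1$,

$$0\le r(\theta y+\tau w)\le(1-\theta)\,r\big(\tau w/(1-\theta)\big)=O(|\tau|^{j+1}).$$

Hence $p_l(\theta y,w)=0$ for $l\le j$. Letting $\theta\to1$, we obtain

$$p_l(y,w)=0\qquad(w\in E^j,\ l\le j).\tag{2.3}$$

By Taylor's formula, uniformly in $y$,

$$r(y+w)\lesssim\|w\|^j\qquad(w\in E^{j-1}\text{ small}).\tag{2.4}$$

On $E^{j-1}$, the form $p_j(y,w)=\lim_{\tau\downarrow0}\tau^{-j}r(y+\tau w)$ is convex in $w$. It vanishes on the subspace $E^j$, so it is invariant under translations by $E^j$. For $y=0$ it is positive on $E^{j-1}\setminus E^j$. Differentiation and polarization now yield (2.2). Homogeneity and continuity in $y$ yield

$$\operatorname{dist}^j(w,E^j)\lesssim p_j(y,w)\qquad(w\in E^{j-1}).\tag{2.5}$$

For small $w$, the function $\tau\mapsto r(y+\tau w)$ maps $[0,1]$ into $[0,r(y+w)]$. It differs there from its Taylor polynomial of degree $J$ by $O(\|w\|^{J+1})$. Since all norms on the polynomials of degree at most $J$ are equivalent,

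$$|p_j(y,w)|\lesssim r(y+w)+\|w\|^{J+1}.\tag{2.6}$$

Now put $u=x-y$ and $\sigma=r(x)+\|u\|^{J+1}\le1$. Let $u_l$ be the projection of $u$ onto $E^l$, so that $u_1=u$. We show by induction that $\|u_{j-1}-u_j\|^j\lesssim\sigma$ for $2\le j\le J$. The vector $w=u_{j-1}/(j-1)$ is the average of $u$ and the vectors $u_l-u_{l-1}\in E^{l-1}$, $2\le l<j$. Convexity, (2.4) and the induction hypothesis give $r(y+w)\lesssim\sigma$. Then (2.5) and (2.6) give the claim for $j$. Finally, since $y\in E^j$,

$$\operatorname{dist}(x,E^j)=\|u-u_j\|\le\sum_{l=2}^j\|u_{l-1}-u_l\|\lesssim\sigma^{1/j}.\qquad\square$$

The other two lemmas are standard. The first combines Hoffman's lemma with an argument of Robinson [17].

**Lemma 2.** *Suppose the Slater CQ holds. There is $\gamma>0$ such that, for every small $b$ with $M(b)\ne\emptyset$, some $\tilde x_b\in M(b)\cap B(\tilde x,1)$ satisfies $g_i(\tilde x_b)\le b_i-\gamma$ for all non-affine $g_i$. For these $b$, and for $x$ in a fixed bounded set,*

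$$\operatorname{dist}(x,M(b))\lesssim\max_i\,(g_i(x)-b_i)_+.$$

*Proof.* Let $Q(b)$ be the polyhedron defined by the affine constraints. The projection $\tilde x_b$ of $\tilde x$ onto $Q(b)$ satisfies $\|\tilde x_b-\tilde x\|\lesssim\|b\|$, which proves the first claim.

Let $x$ have maximal violation $v$, and let $x'$ be its projection onto $Q(b)$. Then $\|x'-x\|\lesssim v$, and so $x'$ has maximal violation $v'\lesssim v$. The point $(\gamma x'+v'\tilde x_b)/(\gamma+v')$ lies in $M(b)$ and is within $O(v)$ of $x$. $\square$

**Lemma 3.** *Let $\eta,\rho>0$, $x\in M(b)$ and $h(x)\le\inf_{M(b)}h+\eta$. Then there are $c$ and $x'\in\Psi(c,b)$ with $\|c\|\le2\eta/\rho$ and $\|x'-x\|\le\rho$.*

*Proof.* Let $x'$ minimize $h+\eta\rho^{-2}\|\cdot-x\|^2$ on $M(b)$. Comparison with $x$ gives $\|x'-x\|\le\rho$. The first-order condition says that $x'\in\Psi(c,b)$ for $c=2\eta\rho^{-2}(x'-x)$. $\square$

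## 3 The Exact Order of Error Bounds and of Growth

Let $I$ be a finite set, let $g_i:\mathbb R^n\to\mathbb R$, $i\in I$, be convex, and define

$$L(\beta):=\{x\mid g_i(x)\le\beta_i,\ i\in I\},\qquad S:=L(0),\qquad H(x):=\max\{0,\max_{i\in I}g_i(x)\}.$$

Assume that the $g_i$ are $C^\infty$ near $\bar x\in S$. No constraint qualification is imposed. The system *associated with* (1.1) has $I=\{0,\dots,m\}$ and $g_0:=h-h(\bar x)$. Its solution set is $\Psi(0,0)$.

Inequalities inactive at $\bar x$ do not affect our local statements. For $\Psi$ this is because local minimizers of convex programs are global. So we delete them and normalize

$$\bar x=0,\qquad g_i(0)=0\quad(i\in I).$$

Then $L$ is $q$-order calm at $(0,0)$ if and only if $\operatorname{dist}(x,S)\lesssim H(x)^q$ near $0$. Write

$$g_i(x)=\langle a_i,x\rangle+r_i(x),\qquad a_i:=\nabla g_i(0),$$

and let $E_i^j$ be the subspaces of Lemma 1 for $r_i$.

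**The cones.** We define polyhedral cones $C_k$ and *labels* $\nu_i\in\{1,2,\dots,\infty\}$ by

$$\begin{aligned}C_1&:=\{u\mid\langle a_i,u\rangle\le0\ \ \forall i\in I\},\\ \nu_i&:=\inf\{k\mid a_i\perp C_k\},\\ C_k&:=C_{k-1}\cap\bigcap\{E_i^j\mid i\in I,\ j\ge2,\ j\nu_i=k\}\qquad(k\ge2).\end{aligned}\tag{3.1}$$

This is a recursion, since $C_k$ involves only labels smaller than $k$. Roughly speaking, a violation $\varepsilon$ confines $x$ to a distance $\varepsilon^{1/k}$ from $C_k$. By construction,

$$C_k\subset E_i^j\quad\text{if $j=1$ or $j\nu_i\le k$.}\tag{3.2}$$

Each proper inclusion $C_k\subsetneq C_{k-1}$ lowers the dimension, so we may put

$$N:=\min\{k\mid C_l=C_k\ \ \forall l\ge k\},\qquad W:=\operatorname{span}C_N.$$

If $C_k\ne C_{k-1}$, then (3.2) shows that $k=j\nu_i$ for some pair with $E_i^j\ne E_i^{j-1}$. By Lemma 1(a), $j$ is even. Thus *$N$ is 1 or even*. For quadratic data only $j=2$ occurs, and by induction $N$ is a power of two.

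Next we observe that

$$S\subset C_N,\qquad\text{and}\qquad g_i=r_i=0\ \text{ on $S$ whenever }\nu_i<\infty.\tag{3.3}$$

Indeed, each $y\in S$ lies in $C_1$ by convexity. If $y\in C_k$ and $\nu_i\le k$, then $0\le r_i(y)=g_i(y)\le0$. Hence $y\in E_i^j$ for all these $i$ and all $j$, and $y\in C_{k+1}$.

The condition announced in the introduction is

$$\text{(F)}\qquad S\text{ coincides near $0$ with }S':=\{x\in W\mid g_i(x)\le0\text{ for all $i$ with }\nu_i=\infty\}.$$

By (3.3), $S\subset S'$. If $\nu_i<\infty$, the restriction of $g_i$ to $W$ has zero Taylor series at $0$, by (3.2). So (F) says that these flat restrictions are redundant. In particular, *(F) holds if the $g_i$ are analytic near $0$*.

For $u\in\operatorname{ri}C_N$ we have $\langle a_i,u\rangle<0$ whenever $\nu_i=\infty$. The system defining $S'$ therefore satisfies the Slater CQ, with the point $\tau u$ for small $\tau>0$. Under (F), Lemma 2 gives

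$$\operatorname{dist}(x,S)\lesssim\operatorname{dist}(x,C_N)+H(x)\quad\text{for $x$ near }0.\tag{3.4}$$

**Marked indices.** In Section 4, some of the remainders $r_i$ will be smaller than the others. To follow this through the recursion, take a set $A$ of indices with label 1. An index with label 1 is called *marked* if it belongs to $A$. For $k=2,3,\dots$ put

$$C_k^A:=C_{k-1}\cap\bigcap\{E_i^j\mid i\text{ marked},\ j\ge2,\ j\nu_i=k\},\tag{3.5}$$

and call an index with label $k$ *marked* if $a_i\perp C_k^A$. Then $C_k\subset C_k^A\subset C_{k-1}$. If $A=\emptyset$, no index is marked and $C_k^A=C_{k-1}$. If $A$ contains all indices with label 1, then $C_k^A=C_k$.

The following two lemmas provide matching upper and lower estimates.

**Lemma 4.** *Let $p\ge1$ be an integer. Let $x$ run through a sequence tending to $0$ with $\delta:=\operatorname{dist}(x,S)>0$ and $H(x)=o(\delta^p)$.*

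*(a) For each $k\ge1$, $\operatorname{dist}(x,C_k)=o(\delta^{p/k})$.*

*(b) If also $r_i(x)=o(\delta^{p+1})$ for all $i\in A$, then $\operatorname{dist}(x,C_k^A)=o(\delta^{(p+1)/k})$ for $2\le k\le p+1$.*

*Proof.* If $D$ is a cone with $a_i\perp D$, then

$$r_i(x)=g_i(x)-\langle a_i,x\rangle\lesssim H(x)+\operatorname{dist}(x,D).\tag{3.6}$$

If $\nu_i<\infty$, then (3.3) allows us to apply Lemma 1(b) with $y$ the projection of $x$ onto $S$. For each fixed $j\ge2$ this gives

$$\operatorname{dist}^j(x,E_i^j)\lesssim r_i(x)+\delta^{p+2}.\tag{3.7}$$

(a) The case $k=1$ follows from $\langle a_i,x\rangle\le H(x)$ and Hoffman's lemma. Suppose the claim holds below $k$, and let $j\nu_i=k$ with $j\ge2$. By (3.6) with $D=C_{\nu_i}$, we have $r_i(x)=o(\delta^{p/\nu_i})$. Then (3.7) gives $\operatorname{dist}(x,E_i^j)=o(\delta^{p/k})$. The claim for $k$ follows from (2.1).

(b) We prove at the same time that $r_i(x)=o(\delta^{(p+1)/\nu_i})$ for marked $i$ with $\nu_i\le p+1$. For $\nu_i=1$ this is assumed. Let $2\le k\le p+1$, and suppose it holds for all labels below $k$. By (2.1), (a) and (3.7),

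$$\operatorname{dist}(x,C_k^A)=o(\delta^{p/(k-1)})+o(\delta^{(p+1)/k})=o(\delta^{(p+1)/k}),$$

because $k\le p+1$ implies $p/(k-1)\ge(p+1)/k$. For a marked index with label $k$, now apply (3.6) with $D=C_k^A$ and use $p\ge(p+1)/k$. $\square$

**Lemma 5.** *Let $K\ge2$ be an integer and $u\in\operatorname{ri}C_K^A$. There are $\theta>0$ and points $x(s)=\theta su+o(s)$, $s\downarrow0$, such that*

$$\begin{aligned}g_i(x(s))&\le0&&\text{if }\nu_i\ge2,\\ 0\le g_i(x(s))&\lesssim s^K&&\text{if }\nu_i=1,\\ 0\le g_i(x(s))&\lesssim s^{K+1}&&\text{if }i\in A.\end{aligned}$$

*Proof.* For $2\le k\le K$ choose $v_k\in\operatorname{ri}C_{k-1}$ and $u_k\in\operatorname{ri}C_k^A$, with $u_K=u$. For $0<\theta\le1$ put

$$x(s):=\theta\sum_{k=2}^K\big(s^{(K+1)/k}v_k+s^{K/k}u_k\big)=\theta su+o(s).$$

For $\nu_i\le K$, define $e_i:=(K+1)/\nu_i$ if $i$ is marked and $e_i:=K/\nu_i$ otherwise. For $\nu_i>K$, define $e_i:=1$. We claim that, with constants independent of $\theta$,

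$$r_i(x(s))\lesssim\theta^2s^{e_i}.\tag{3.8}$$

For $\nu_i>K$ this follows from $r_i(x)\lesssim\|x\|^2$. Let $\nu:=\nu_i\le K$. By convexity, it suffices to bound $r_i$ at $2K-2$ times each summand of $x(s)$. Recall that $r_i(\tau w)\lesssim\tau^j$ for fixed $w\in E_i^{j-1}$ and small $\tau>0$.

Take $j=\max\{2,\lceil k/\nu\rceil\}$. By (3.2), both $v_k$ and $u_k$ lie in $E_i^{j-1}$. Since $j\ge k/\nu$, their contributions are $O(\theta^2s^{(K+1)/\nu})$ and $O(\theta^2s^{K/\nu})$, respectively. This proves (3.8) for unmarked $i$.

If $i$ is marked, then (3.2) and (3.5) give $u_k\in E_i^{j-1}$ even for $j=\max\{2,\lceil(k+1)/\nu\rceil\}$. The contribution of $u_k$ then has the exponent

$$\frac{jK}{k}\ge\frac{(k+1)K}{k\nu}\ge\frac{K+1}{\nu}.$$

This proves (3.8) in all cases.

Now consider the linear parts. All $v_k$ and $u_k$ lie in $C_1$, so every term of $\langle a_i,x(s)\rangle$ is nonpositive. For $\nu_i=1$ all terms vanish, and the last two assertions follow from (3.8). For $\nu_i\ge2$, there is a negative term of order $\theta s^{e_i}$:

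- if $\nu_i\le K$ and $i$ is marked, then $\langle a_i,v_{\nu_i}\rangle<0$, since $a_i\not\perp C_{\nu_i-1}$;
- if $\nu_i\le K$ and $i$ is unmarked, then $\langle a_i,u_{\nu_i}\rangle<0$, since $a_i\not\perp C_{\nu_i}^A$;
- if $\nu_i>K$, then $\langle a_i,u_K\rangle<0$, since $a_i\not\perp C_K$ and $C_K\subset C_K^A$.

Hence $g_i(x(s))\le(-\gamma\theta+C\theta^2)s^{e_i}$ with positive constants $\gamma,C$. It remains to fix a small $\theta$. $\square$

**Theorem 1.** *For a finite system of convex inequalities with data that are $C^\infty$ near $\bar x=0$, and for $0<q\le1$, the mapping $L$ is $q$-order calm at $(0,0)$ if and only if (F) holds and $q\le1/N$.*

*Proof.* Suppose (F) holds but $L$ is not $1/N$-order calm. Then there is a sequence $x\to0$ with $\delta=\operatorname{dist}(x,S)>0$ and $H(x)=o(\delta^N)$. Lemma 4(a) with $p=k=N$ gives $\operatorname{dist}(x,C_N)=o(\delta)$. By (3.4), $\delta=o(\delta)$, which is impossible. This proves sufficiency.

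Conversely, let $L$ be $q$-order calm. To prove $q\le1/N$ we may assume $N\ge2$. Since $C_N$ is a closed proper subset of $C_{N-1}$, there is $u\in(\operatorname{ri}C_{N-1})\setminus C_N$. Apply Lemma 5 with $A=\emptyset$ and $K=N$. By (3.3),

$$s\lesssim\operatorname{dist}(x(s),C_N)\le\operatorname{dist}(x(s),S)\lesssim s^{Nq}.$$

Hence $Nq\le1$.

It remains to prove (F). Apply Lemma 5 with $A=\emptyset$, $K>\max\{N,1/q\}$ and any $u\in\operatorname{ri}C_N$. Calmness gives $\operatorname{dist}(x(s),S)=o(s)$, so $S$ contains points of the form $\theta su+o(s)$. It follows that $S$ spans $W$. Moreover, these points satisfy $g_i<0$ whenever $\nu_i=\infty$. So we can choose $x^0\in\operatorname{ri}S$, arbitrarily close to $0$, which satisfies the same strict inequalities.

Fix an open ball around $0$ on which the data are smooth and the error bound holds, and take $x^0$ in it. Suppose the ball contains a point $x\in S'\setminus S$. The segment from $x^0$ to $x$ leaves $S$ at a point $y$ different from both endpoints.

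If $\nu_i=\infty$, then $g_i(y)<0$ by convexity. If $\nu_i<\infty$, then $g_i$ vanishes on $[x^0,y]$ by (3.3), so all its derivatives along this line vanish at $y$. Therefore $y_\tau:=y+\tau(y-x^0)$ satisfies $H(y_\tau)=O(\tau^K)$ as $\tau\downarrow0$.

On the other hand, some nonzero linear form on $W$ attains its maximum over $S$ at $y$. Its value at $x^0\in\operatorname{ri}S$ is strictly smaller. Hence $\tau\lesssim\operatorname{dist}(y_\tau,S)\lesssim\tau^{Kq}$, which contradicts $Kq>1$. $\square$

**Corollary 1.** *Consider (1.1) under the Slater CQ, and let $N$ and (F) refer to the associated system. Then $GC(\kappa)$ holds if and only if (F) holds and $\kappa\ge N$.*

*If the data are analytic near $\bar x$, then even without the Slater CQ a smallest growth order exists, and it is 1 or even.*

*Proof.* On $M(0)$ we have $H=g_0$, so $1/\kappa$-order calmness of $L$ implies $GC(\kappa)$. Conversely, let $GC(\kappa)$ hold and let $x$ be near $0$. Lemma 2 gives $x'\in M(0)$ with $\|x'-x\|\lesssim H(x)$. Then $g_0(x')\lesssim H(x)$, and so $\operatorname{dist}(x,S)\lesssim H(x)^{1/\kappa}$. Now apply Theorem 1.

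For analytic data, (F) also holds for the constraint system alone. Thus $M(0)$ has a local description that satisfies the Slater CQ, and the first part applies to that description. $\square$

**Example 1.** In the variables $(x_1,x_2,x_3,x_4,z)$, minimize $g_0=x_1^2+z$ subject to

$$g_1=x_3^6-z\le0,\quad g_2=x_2^2-x_1\le0,\quad g_3=x_3^2-x_2\le0,\quad g_4=x_4^2-x_4\le0.$$

The optimal set is the segment $0\le x_4\le1$ on the $x_4$-axis. At the origin, (3.1) runs as follows.

| $k$ | New conditions in $C_k$ | Source | New labels |
|---|---|---|---|
| 1 | $z=0$ and $x_1,x_2,x_4\ge0$ | linearization | $\nu_0=\nu_1=1$ |
| 2 | $x_1=0$ | $E_0^2$ | $\nu_2=2$ |
| 4 | $x_2=0$ | $E_2^2$ | $\nu_3=4$ |
| 6 | $x_3=0$ | $E_1^6$ | none |

The subspace $E_3^2=\{x_3=0\}$ enters at $k=8$ and changes nothing. So the best growth order is $N=6$. $\diamond$

**Example 2.** Convexity and finiteness of $I$ are both needed.

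(i) Consider the system $t\ge0$, $0\le y\le tx$, $x\ge-t^2$ at the origin. All its solutions have $x\ge0$. A violation $\varepsilon$ gives $t\ge-\varepsilon$, $-x\le t^2+\varepsilon$ and $-tx\le2\varepsilon$. Distinguishing $t\le\varepsilon^{1/3}$ from $t>\varepsilon^{1/3}$, we get $-x\le2\varepsilon^{2/3}$. Replacing $t,x$ by $t_+,x_+$ and projecting $y$ onto $[0,t_+x_+]$ shows $\frac23$-order calmness. The points $(t,x,y)=(s,-s^2,0)$ show that $\frac23$ is the best order.

(ii) Consider the linear semi-infinite program of minimizing $z$ subject to $ix-i^4\le z$ for all $i\in[-1,1]$. Near the origin its feasible set is $\{z\ge3(|x|/4)^{4/3}\}$. The best growth order is $\frac43$. $\diamond$

## 4 The Exact Order of Calmness of the Argmin Mapping

We return to (1.1), assume the Slater CQ, and use the notation of Section 3 for the associated system. The multiplier set

$$\Lambda:=\Big\{\lambda\in\mathbb R_+^I\ \Big|\ \lambda_0=1,\ \sum_{i\in I}\lambda_ia_i=0\Big\}$$

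is a nonempty polyhedron [19, Thm. 28.2]. For $\lambda\in\Lambda$, every index in $\operatorname{supp}\lambda$ has label 1, and

$$\sum_{i\in I}\lambda_ig_i=\sum_{i\in I}\lambda_ir_i\ge0\quad\text{on }\mathbb R^n.\tag{4.1}$$

For $N\ge2$ consider the test

$$\text{(T)}\qquad C_N^{\operatorname{supp}\lambda}=C_N\quad\text{for every vertex $\lambda$ of }\Lambda.$$

Define $N_\Psi:=N-1$ if $N\ge2$ and (T) holds, and $N_\Psi:=N$ otherwise.

**Lemma 6.** *Let $(c,b)$ be small and $x\in\Psi(c,b)$ near $0$. Put $\varepsilon=\|(c,b)\|$ and $\delta=\operatorname{dist}(x,S)$. Then $H(x)\lesssim\varepsilon$, and some vertex $\lambda$ of $\Lambda$ satisfies*

$$r_i(x)\lesssim\varepsilon(\varepsilon+\delta)\qquad\forall i\in\operatorname{supp}\lambda.$$

*Moreover, $\operatorname{dist}(\mu,\Lambda)\lesssim\varepsilon+\delta$ for all multipliers $\mu$ of $P(c,b)$ at $x$ that lie in a fixed bounded set.*

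*Proof.* By Lemma 2, $P(c,b)$ satisfies the Slater CQ. So there is a multiplier $\mu\ge0$ with $\mu_0=1$ and

$$\sum_{i\in I}\mu_i\nabla g_i(x)=-c,\qquad\mu_i(g_i(x)-b_i)=0\quad(i\ge1).\tag{4.2}$$

The point $x$ minimizes the Lagrangian $\sum_i\mu_ig_i+\langle c,\cdot\rangle$. Comparing its values at $x$ and $\tilde x_b$ gives a uniform bound for the multipliers of the non-affine constraints. By Carathéodory's theorem, the affine constraints with positive multipliers can be chosen to have linearly independent gradients. Thus $\mu$ can be taken from a fixed bounded set. The rest of the proof applies to any such $\mu$.

Let $y$ be the projection of $x$ onto $S$. If $\nu_i<\infty$, then $y$ minimizes $r_i$ by (3.3). Hence $\nabla g_i(y)=a_i$ and $\|\nabla g_i(x)-a_i\|\lesssim\delta$.

Fix $u\in\operatorname{ri}C_N$. For $\nu_i<\infty$ we have $\langle a_i,u\rangle=0$. For $\nu_i=\infty$, the number $\langle\nabla g_i(x),u\rangle$ stays below a negative constant. Multiplying the first equation in (4.2) by $u$ therefore gives $\sum_{\nu_i=\infty}\mu_i\lesssim\varepsilon+\delta$. Consequently $\|\sum_i\mu_ia_i\|\lesssim\varepsilon+\delta$. By Hoffman's lemma, some $\bar\mu\in\Lambda$ satisfies $\|\mu-\bar\mu\|\lesssim\varepsilon+\delta$.

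Comparing the Lagrangian at $x$ and $y$, we get

$$g_0(x)+\sum_{i\ge1}\mu_ib_i\le\sum_{i\in I}\mu_ig_i(y)+\langle c,y-x\rangle\le\varepsilon\delta.$$

This gives $H(x)\lesssim\varepsilon$. Together with (4.1), it also gives

$$\sum_{i\in I}\bar\mu_ir_i(x)\le g_0(x)+\sum_{i\ge1}\bar\mu_ib_i\le\varepsilon\delta+\sum_{i\ge1}(\bar\mu_i-\mu_i)b_i\lesssim\varepsilon(\varepsilon+\delta).$$

Finally, $\bar\mu$ is a convex combination of the vertices of $\Lambda$ plus a nonnegative vector. If there are $l$ vertices, one of them satisfies $\lambda\le l\bar\mu$. Since all $r_i$ are nonnegative, the claim follows. $\square$

**Theorem 2.** *Consider the convex program (1.1), with data that are $C^\infty$ near $\bar x$, under the Slater CQ. For $0<q\le1$, the argmin mapping $\Psi$ is $q$-order calm at $((0,0),\bar x)$ if and only if (F) holds and $q\le1/N_\Psi$.*

*Proof.* Suppose first that (F) holds. Theorem 1 and the estimate $H(x)\lesssim\varepsilon$ show that $\Psi$ is $1/N$-order calm.

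Let $N\ge2$, let (T) hold, and suppose that $\Psi$ is not $1/(N-1)$-order calm. Then there are sequences $(c,b)\to0$ and $x\to0$ with $x\in\Psi(c,b)$, $\delta>0$ and $\varepsilon=o(\delta^{N-1})$. Along a subsequence, the vertex $\lambda$ in Lemma 6 is constant. With $A=\operatorname{supp}\lambda$ we obtain

$$H(x)=o(\delta^{N-1}),\qquad r_i(x)=o(\delta^N)\quad(i\in A).$$

Lemma 4(b) with $p=N-1$ and $k=N$ gives $\operatorname{dist}(x,C_N^A)=o(\delta)$. By (T) and (3.4), $\delta=o(\delta)$, a contradiction. This proves sufficiency.

Conversely, let $\Psi$ be $q$-order calm. We first derive $GC(1+1/q)$; implications of this kind are known, see [2, 16]. Take $x\in M(0)\setminus S$ near $0$, and put $\delta=\operatorname{dist}(x,S)\le1$ and $\eta=g_0(x)>0$. If $\eta/\delta$ exceeds a fixed small constant, the growth inequality is clear. Otherwise, Lemma 3 with $b=0$ and $\rho=\delta/2$ produces a point to which calmness applies, and

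$$\delta/2\lesssim(4\eta/\delta)^q.$$

Thus $GC(1+1/q)$ holds. By Corollary 1, (F) holds and $N-1\le1/q$. This finishes the proof unless $N\ge2$ and (T) fails.

In that case, choose a vertex $\lambda$ with $C_N^A\ne C_N$, where $A=\operatorname{supp}\lambda$, and choose $u\in(\operatorname{ri}C_N^A)\setminus C_N$. Let $x(s)$ be given by Lemma 5 with $K=N$. For $i\ge1$, set $b_i=g_i(x(s))$ if $\nu_i=1$, and $b_i=0$ otherwise. Then

$$x(s)\in M(b),\qquad\|b\|\lesssim s^N,\qquad s\lesssim\operatorname{dist}(x(s),S)\lesssim s.$$

By (4.1), every $z\in M(b)$ satisfies $g_0(z)\ge-\sum_{i\ge1}\lambda_ib_i$. Hence

$$h(x(s))-\inf_{M(b)}h\le\sum_{i\in A}\lambda_ig_i(x(s))\lesssim s^{N+1}.$$

Apply Lemma 3 with $\rho=\frac12\operatorname{dist}(x(s),S)$. It yields $c$ and $x'\in\Psi(c,b)$ with $x'\to0$, $\|(c,b)\|\lesssim s^N$ and $s\lesssim\operatorname{dist}(x',S)$. Calmness now forces $q\le1/N$. $\square$

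**Note.** If $\Lambda=\{\lambda\}$, then by Farkas' lemma $\operatorname{supp}\lambda$ consists of all indices with label 1. So (T) holds whenever $N\ge2$. If $N=2$ and $C_2=\{0\}$, then (T) is the second-order sufficient condition for all multipliers, known from Robinson's theory of isolated minima [18]. $\diamond$

For analytic data, a computation at one solution settles the question for the whole optimal set.

**Corollary 2.** *Let the data of (1.1) be analytic on $\mathbb R^n$, and let the Slater CQ hold. Then $N$ and $N_\Psi$ do not depend on $\bar x\in S$. If $S$ is bounded, then for small $(c,b)$,*

$$\operatorname{dist}(x,S)\lesssim\|(c,b)\|^{1/N_\Psi}\qquad\forall x\in\Psi(c,b),$$

*and no larger order in $(0,1]$ is valid.*

*Proof.* Let $I_*$ consist of the indices $i\in\{0,\dots,m\}$ with $g_i=0$ on $S$. At any solution, $I_*$ contains all indices with finite label, by (3.3).

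We claim that deleting the other indices changes neither $N$ nor (T). Each cone in (3.1) and (3.5) has the form $C_1\cap V$ for a subspace $V\supset C_N$. The deleted linearized inequalities are strict at a point $u\in\operatorname{ri}C_N$. Deleting them leaves $C_1\cap V$ unchanged near $u$, and hence preserves its span. Labels and marks depend only on these spans, so by induction they are preserved. The equalities $C_k=C_{k-1}$ and $C_N^A=C_N$ also depend only on the spans, since one cone is a section of the other by a subspace. All multipliers are supported in $I_*$. This proves the claim.

Now let $i\in I_*$ and $y\in S$, with $\bar x=0$ as before. Since $g_i$ vanishes on $[0,y]$, we have $r_i(y)=0$ and $\nabla g_i(y)=a_i$. The proof of (2.3) needs only smoothness near this segment. Applied in both directions, it shows that the subspaces $E_i^j$ at $0$ and at $y$ agree. Thus $N$ and $N_\Psi$ are constant on $S$.

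Let $S$ be bounded. By Theorem 2 and a finite covering of $S$, it suffices to show that $\Psi(c,b)$ lies in any given neighborhood of $S$ for small $(c,b)$. Otherwise there are $\gamma>0$ and sequences $(c,b)\to0$, $x\in\Psi(c,b)$ with $\operatorname{dist}(x,S)\ge\gamma$. Lemma 2 gives $x_b\in M(b)$ with $x_b\to\bar x$. On $[x_b,x]$ choose a point at distance $\gamma$ from $S$. It is feasible, and its perturbed objective value is at most that of $x_b$. Any cluster point of these points lies in $S$, a contradiction. $\square$

Only the unperturbed program has to be convex. The usual reduction to canonical perturbations gives the following estimate.

**Corollary 3.** *Consider (1.1). Suppose that (F) holds and $g_i(\tilde x)<0$ for all $i\ge1$. Let $t$ vary near $\bar t$ in a metric space. Let $G_i(\cdot,t)$, $i=0,\dots,m$, be $C^1$ functions, not necessarily convex, such that on a fixed neighborhood of $\bar x$,*

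$$|G_i(x,t)-g_i(x)|+\|\nabla_xG_i(x,t)-\nabla g_i(x)\|\lesssim d(t,\bar t).$$

*Then every Karush–Kuhn–Tucker pair $(x,\mu)$ of $\min\{G_0(x,t)\mid G_i(x,t)\le0,\ i\ge1\}$ with $\mu_0=1$ and $x$ near $\bar x$ satisfies*

$$\operatorname{dist}(x,S)+\operatorname{dist}(\mu,\Lambda)\lesssim d(t,\bar t)^{1/N_\Psi}.$$

*Proof.* Constraints inactive at $\bar x=0$ remain inactive. For the others, $\langle a_i,\tilde x\rangle\le g_i(\tilde x)<0$. Multiplying the stationarity equation by $\tilde x$ shows that $\mu$ is bounded. The pair $(x,\mu)$ satisfies the Karush–Kuhn–Tucker conditions of $P(c,b)$ for

$$c=\sum_{i\ge0}\mu_i\big(\nabla_xG_i(x,t)-\nabla g_i(x)\big),\qquad b_i=g_i(x)-G_i(x,t).$$

Since $\|(c,b)\|\lesssim d(t,\bar t)$, Theorem 2 and Lemma 6 apply. $\square$

The test (T) runs over all vertices of $\Lambda$. Unless P = NP, it cannot be replaced by a polynomial-time test.

**Corollary 4.** *Consider programs (1.1) that satisfy the Slater CQ and have rational convex polynomial data of degree at most a fixed $d\ge2$, together with a rational solution $\bar x$.*

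*(a) The best growth order $N$ can be computed in polynomial time.*

*(b) Deciding whether $N_\Psi=N$ is NP-hard, even for quadratic data with $N=2$ and a unique solution.*

*Proof.* (a) By (2.2), the subspaces $E_i^j$ are found in at most $d$ rounds of linear algebra, and $E_i^j=E_i^d$ for $j\ge d$. The cones can change only at the numbers $j\nu_i$ with $j\le d$. There are at most $d(m+1)$ of these, and we process them in increasing order. Each is at most $d^{n+1}$, because the cones change at most $n$ times. Every cone is described by the vectors $a_i$ and the equations of some $E_i^j$. Its new labels are found by at most $m+1$ linear programs of polynomial size.

(b) The NP-complete problem PARTITION [9] asks whether, for given integers $w_1,\dots,w_l$, there are signs $\sigma_j=\pm1$ with $\sum_j\sigma_jw_j=0$. Consider

$$\sum_{j=1}^lz_j+\Big(\sum_{j=1}^lw_jx_j\Big)^2\to\min\quad\text{s.t.}\quad(x_j-x_0)^2\le z_j,\quad(x_j+x_0)^2\le z_j\quad(j=1,\dots,l).$$

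The Slater CQ holds, and the origin is the only solution. We have $C_1=\{z=0\}$, all labels equal 1, and $C_2=\{0\}$. So $N=2$. A vertex $\lambda$ of $\Lambda$ selects one constraint from each pair, that is, a sign vector $\sigma$. For this vertex,

$$C_2^{\operatorname{supp}\lambda}=\Big\{(x,0)\ \Big|\ x_j=\sigma_jx_0\ (j=1,\dots,l),\ \sum_{j=1}^lw_jx_j=0\Big\}.$$

This cone differs from $\{0\}$ exactly when $\sum_j\sigma_jw_j=0$. Hence (T) fails if and only if a partition exists. $\square$

**Example 3.** In Example 1 the multiplier is unique, so the best calmness order is $\frac15$. Now add the redundant constraint $g_5=-z\le0$. The cones $C_k$ do not change, but $\Lambda$ acquires a vertex with support $A=\{0,5\}$. The index 1 is unmarked, and $C_6^A=C_5\ne C_6$. The best order drops to $\frac16$.

Every reciprocal of a positive integer occurs as a best order. For even $N$, the unconstrained minimization of $x^N$ has $N_\Psi=N-1$. The minimization of $z$ subject to $x^N\le z$ and $0\le z$ has $N_\Psi=N$. $\diamond$

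We finish by showing that other orders appear if the Slater CQ or the perturbation of the objective is dropped.

**Example 4.** (i) Minimize $x_1+\langle c,x\rangle$ subject to $x_1^2+x_2^6\le b$. The Slater CQ fails at $b=0$. For $b>0$ and small $c$, the solution satisfies

$$x_1^2+x_2^6=b,\qquad3(1+c_1)x_2^5=c_2x_1.$$

With $\varepsilon=\|(c,b)\|$, this gives $|x_1|\le\varepsilon^{1/2}$ and $|x_2|\lesssim\varepsilon^{3/10}$. Both rates are attained for $c=(0,b)$. The best calmness order is $\frac3{10}$.

(ii) Let $h$ be a convex function that agrees with $x^4+y^2/(1+x)+y$ near the origin. Minimize $h$ subject to $-y\le b$, with $c=0$ fixed. The Slater CQ holds. For small $b$, the solution satisfies $y=-b$ and $4x^3(1+x)^2=b^2$. So $b\mapsto\Psi(0,b)$ has the best order $\frac23$. $\diamond$
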